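\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\w{\mathbf{w}}
\def\s{\mathbf{s}}
\def\J{\mathbf{J}}
\def\Q{\mathbf{Q}}
\def\Om{\mathbf{\Omega}}
\def\X{\overline{X}}
\def\Y{\overline{Y}}
\def\e{\overline{\varepsilon}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\rb{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\I{\mathcal{I}}
\def\Err{\mathcal{E}}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\var}{\mathop{\rm var}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Bolasso: Sharp Error Rates and\\ Model Consistency in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bolasso selects the variables that the Lasso keeps in each of $m$ bootstrap replications of a sample of size $n$. Existing bounds on its error probability decay no faster than about $n^{-1/2}$, and they require far fewer variables than observations. We remove both limitations. For a fixed number of variables, under the assumptions of Bach (2008), we prove matching upper and lower bounds: the error probability equals $1/m$ times an explicit second-order factor. With a suitable $m$ it is at most $e^{-cn}$ for bounded data and at most $e^{-c\sqrt{n\log n}}$ in general, and the second rate is exact for Gaussian data. For Gaussian designs with $p\gg n$ variables, we prove that the unmodified Bolasso is model consistent without the irrepresentable condition, from a sample size that is linear in the sparsity up to logarithmic factors. We also bound the required number of replications from both sides.
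\end{abstract}

\section{Introduction}

The Lasso \cite{lasso} estimates a sparse regression vector by penalizing its $\ell_1$-norm. Its support is a consistent estimate of the true model essentially only when the design satisfies the irrepresentable condition \cite{zhaoyu,zou}. Bach \cite{bolasso} proposed a remedy, the \emph{Bolasso}, which intersects the supports of the Lasso over $m$ bootstrap samples. His main result (Proposition~3 of \cite{bolasso}) concerns a fixed number $p$ of variables and a regularization parameter of order $n^{-1/2}$. It bounds the probability of selecting a wrong model by
\begin{equation}\label{eq:bach}
mA_1e^{-A_2n}+A_3\frac{\log n}{\sqrt n}+A_4\frac{\log m}{m}.
\end{equation}

The closest later work is \cite{bach09}. For fixed designs with $n\gtrsim p^6$, it gives a bound whose main term is $(p^3/\sqrt n+\log m/m)^{1+o(1)}$. It asks whether the loss in the exponent can be removed, and it expresses the belief that the rate $n^{-1/2}$ cannot be improved. For $p>n$ it proves consistency of a different, two-step procedure, and it reports experiments in which bootstrapping pairs fails. Work on stability selection \cite{stability,shah} bounds false selections for subsampling schemes, or randomizes the penalty to weaken the irrepresentable condition. Selection frequencies of the Bolasso have also been computed by approximate methods from statistical physics \cite{obuchi}. We know of no earlier sharp rate for the Bolasso, and of no proof that it is consistent for $p>n$ without the irrepresentable condition.

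This paper makes two contributions. First, in the setting of \cite{bolasso}, we replace (\ref{eq:bach}) by a two-sided expansion. The term $\log n/\sqrt n$ disappears, so the error can be made smaller than any power of $n$. The expansion also shows that the term $\log m/m$ is too optimistic for some designs, although the consistency asserted in \cite{bolasso} is correct. Second, we prove consistency of the same algorithm for well-conditioned Gaussian designs with $p\gg n$. The proof shows that an irrelevant variable is eliminated because different replications leave out different observations.

Section~\ref{sec:fixed} treats a fixed number of variables and Section~\ref{sec:high} the high-dimensional case. Section~\ref{sec:examples} applies both results to a family of designs. Full proofs are in Appendices~\ref{app:fixed} and~\ref{app:high}.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for the basis vectors. Subscripts select rows and columns, and $-j$ stands for all indices except $j$. Population quantities are in boldface. The positive constants $c,C$ may change from line to line.

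\section{Asymptotic Analysis of Model Selection for the Bolasso}
\label{sec:fixed}

\subsection{Assumptions}

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)\in\rb^p\times\rb$, collected in $\X\in\rb^{n\times p}$ and $\Y\in\rb^n$. The assumptions are those of \cite{bolasso}.
\begin{itemize}
\item[({\bf A1})] $\E e^{s\|X\|^2}+\E e^{sY^2}<\infty$ for some $s>0$.
\item[({\bf A2})] $\Q=\E XX^\top$ has an inverse, denoted $\Om$.
\item[({\bf A3})] Almost surely, $\E(Y|X)=X^\top\w$ and $\var(Y|X)=\sigma^2>0$.
\end{itemize}
Let $\varepsilon=Y-X^\top\w$, $\s=\sign(\w)$ and $\J=\{j:\w_j\neq0\}$. We assume that at least one variable lies outside $\J$.

\subsection{Bolasso Estimation}

A bootstrap sample is described by the numbers $W=(W_1,\dots,W_n)$ of times that each pair occurs in $n$ uniform draws with replacement. Let $W^1,\dots,W^m$ be independent copies of $W$, independent of the data. Let $\hat w^k$ minimize
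\begin{equation}\label{eq:lasso}
\frac1{2n}\sum_{i=1}^nW_i^k(y_i-x_i^\top w)^2+\mu\|w\|_1,
\end{equation}
with ties broken by a fixed measurable rule. The Bolasso selects
\[
\hat J=\bigcap_{k=1}^m\{j:\hat w^k_j\neq0\}.
\]

\subsection{Error Probability with Root-$n$ Regularization}

The design enters our expansions through the numbers
\begin{equation}\label{eq:theta}
\theta_j=\frac{|\Om_{j,\J}\,\s_\J|-\sum_{k\notin\J}|\Om_{jk}|}{\Om_{jj}^{1/2}}\quad(j\notin\J),
\qquad \theta=\max_{j\notin\J}\theta_j .
\end{equation}
Since $\Om_{\J^c,\J}=-\Om_{\J^c,\J^c}\Q_{\J^c,\J}\Q_{\J,\J}^{-1}$, the strict irrepresentable condition $\|\Q_{\J^c,\J}\Q_{\J,\J}^{-1}\s_\J\|_\infty<1$ implies $\theta<0$. In general $\theta$ can have either sign.

In this section $\mu=\mu_0n^{-1/2}$ with $\mu_0>0$, and constants depend only on $\mu_0$ and the law of $(X,Y)$. Put
\[
\Delta(m,n)=(\log m)^{1/4}+n^{-1/2}(\log m)^{3/2}.
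\]
We begin with the two kinds of error separately.

\begin{proposition}[irrelevant variables]\label{prop:fp}
Assume {\rm({\bf A1-3})}. There are $c,C>0$ such that, for $j\notin\J$ and $2\le m\le e^{cn}$,
\[
\Big|\log\P(j\in\hat J)+\log m-\frac{\mu_0\theta_j}{\sigma}\sqrt{2\log m}\Big|\le C\Delta(m,n).
\]
\end{proposition}

\begin{proposition}[relevant variables]\label{prop:fn}
Assume {\rm({\bf A1-3})}. There are $c,C>0$ such that, for $2\le m\le e^{cn}$,
\[
\P(\J\not\subset\hat J)\le C\exp\Big(-\frac{c\,n\log n}{\log m+\sqrt{n\log n}}\Big).
\]
If $(X,Y)$ is bounded, then $\P(\J\not\subset\hat J)\le Cme^{-cn}$. If $(X,Y)$ is Gaussian and $\J\ne\emptyset$, then $\P(\J\not\subset\hat J)\ge e^{-C\sqrt{n\log n}}$ for all large $n$ and all $m\ge1$.
\end{proposition}

Together they give the result that replaces (\ref{eq:bach}).

\begin{proposition}[sharp error rate]\label{prop:main}
Assume {\rm({\bf A1-3})}. There are $c,C>0$ such that, for $2\le m\le e^{c\sqrt{n\log n}}$,
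\begin{equation}\label{eq:main}
\Big|\log\P(\hat J\neq\J)+\log m-\frac{\mu_0\theta}{\sigma}\sqrt{2\log m}\Big|\le C\Delta(m,n).
\end{equation}
If $(X,Y)$ is bounded, (\ref{eq:main}) holds for $2\le m\le e^{cn}$. Moreover, for all large $n$:
\begin{itemize}
\item[(a)] $\inf_m\P(\hat J\ne\J)\le e^{-c\sqrt{n\log n}}$;
\item[(b)] if $(X,Y)$ is bounded, $\inf_m\P(\hat J\ne\J)\le e^{-cn}$;
\item[(c)] if $(X,Y)$ is Gaussian and $\J\neq\emptyset$, $\inf_m\P(\hat J\ne\J)\ge e^{-C\sqrt{n\log n}}$.
\end{itemize}
\end{proposition}

In particular, if $m\to\infty$ and $\log m=o(\sqrt n)$, then
\begin{equation}\label{eq:short}
\P(\hat J\ne\J)=\frac1m\exp\Big(\Big(\frac{\mu_0\theta}{\sigma}+o(1)\Big)\sqrt{2\log m}\Big).
\end{equation}
Taking $m=n^a$ gives error $n^{-a+o(1)}$ for every $a>0$, whereas (\ref{eq:bach}) never falls below the order $\log n/\sqrt n$. The leading factor $1/m$ is analogous to the one in Hartigan's theorem on subsample means \cite{hartigan}.

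When $\theta>0$, formula (\ref{eq:short}) shows that (\ref{eq:bach}) cannot hold as stated. Indeed, for $m=\lfloor n^{1/4}\rfloor$ the bound (\ref{eq:bach}) is $O(\log m/m)$, and the true error is of larger order. Thus, for random designs, a loss in the exponent like the one in \cite{bach09} is unavoidable.

The barrier at $n^{-1/2}$ in \cite{bolasso,bach09} comes from the additive error in the Berry--Esseen inequality. We apply that inequality only after an exponential change of measure, following Cram\'er's classical method. The change of measure moves the bootstrap distribution to the edge of the region where a given variable is dropped.

\section{The Bolasso in High Dimensions}
\label{sec:high}

We now let $p$ be arbitrary and replace ({\bf A1-3}) by the following assumption.
\begin{itemize}
\item[({\bf A4})] $X\sim\mathcal N(0,\Q)$, the eigenvalues of $\Q$ lie in $[1/K,K]$, and $\varepsilon=Y-X^\top\w\sim\mathcal N(0,\sigma^2)$ is independent of $X$.
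\end{itemize}
Let $r=|\J|$, with $1\le r<p$, and define
\[
\kappa_j=\frac{\|\Om e_j\|_1}{\Om_{jj}},\qquad
\kappa=\min\Big\{\sqrt r,\ \max_{j\notin\J}\kappa_j\Big\},
\]
\[
L=\log(mn),\qquad \rho^2=r\mu^2+\frac{\sigma^2L\log n}{n}.
\]

\begin{proposition}[consistency in high dimensions]\label{prop:high}
Assume {\rm({\bf A4})}. There are $c,C>0$, depending only on $K$, with the following property. Suppose that
\begin{equation}\label{eq:hyp}
\mu^2\ge C\sigma^2\frac{\log(np)}{n}\qquad\text{and}\qquad\rho^2\le\frac{c\,\sigma^2}{\log n}.
\end{equation}
Then, with probability at least $1-C/n$:
\begin{itemize}
\item[(a)] if $\log m\ge C\kappa^2n\mu^2/\sigma^2$, then $\hat J\subset\J$;
\item[(b)] $\hat J$ contains every $j$ with $|\w_j|\ge C\min\{\rho,\ \kappa_j\mu+\sigma\sqrt{L/n}\}$;
\item[(c)] if $\min_{j\in\J}|\w_j|\ge C\rho$, $\theta>0$ and $L\le c\,\theta^2n\mu^2/\sigma^2$, then $\hat J\not\subset\J$.
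\end{itemize}
\end{proposition}

To read this result, take $p\ge n$ and $\mu=A\sigma\sqrt{\log p/n}$ with $A$ a large constant. Below, $A'$ and then $A''$ are large enough constants.

\paragraph{Bounded row sums.}
Suppose that $\max_j\kappa_j$ is bounded by a constant, which may be large enough for the irrepresentable condition to fail. With a polynomial number $m=\lceil p^{A'}\rceil$ of replications, $\P(\hat J\ne\J)\le C/n$ as soon as
\[
n\ge A''(r+\log n)\log p\,\log n,\qquad \min_{j\in\J}|\w_j|\ge A''\sigma\sqrt{\log p/n}.
\]
For $r\le p/2$, no method can work with a signal of smaller order, even when $\Q=\Id$ \cite{wainwright}.

\paragraph{Arbitrary well-conditioned designs.}
With $m=\lceil p^{A'r}\rceil$, the same conclusion holds under ({\bf A4}) alone, as soon as
\[
n\ge A''r\log p\,(\log n)^2,\qquad \min_{j\in\J}|\w_j|\ge A''\sigma\sqrt{r\log p\,\log n/n}.
\]
Section~\ref{sec:examples} shows that such a large $m$ is necessary for some designs.

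\medskip
The proof removes one column of the design and conditions on the others. This device is used for the debiased Lasso in \cite{jm,bz}, and it also gives sup-norm bounds under which the thresholded Lasso works at a comparable signal level. The new step is the use of the replications. After conditioning, the $m$ optimality scores of an irrelevant variable form a Gaussian vector. Their pairwise distances are large, because each replication omits observations that the others use. Sudakov's inequality and an intermediate value argument then force one score into $(-\mu,\mu)$.

\section{Examples}
\label{sec:examples}

Let $G_1,\dots,G_p$ be independent standard normal variables and let $\alpha>1$. Set $X_k=G_k$ for $k\ne r+1$, and
\[
X_{r+1}=G_{r+1}+\frac\alpha r(G_1+\dots+G_r).
\]
Take $\J=\{1,\dots,r\}$, positive loadings and independent Gaussian noise. Row $r+1$ of $\Om$ is $(-\alpha/r,\dots,-\alpha/r,1,0,\dots,0)$. Hence
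\[
\|\Q_{\J^c,\J}\Q_{\J,\J}^{-1}\s_\J\|_\infty=\alpha,\qquad\theta=\alpha-1,\qquad\max_{j\notin\J}\kappa_j=\alpha+1 .
\]

For fixed $p$, this is a design with $\theta>0$, and therefore a counterexample to (\ref{eq:bach}).

For growing $p$ and $2\le\alpha\le\sqrt r$, assumption ({\bf A4}) holds with $K=4$. Assume (\ref{eq:hyp}) and $\min_{j\in\J}|\w_j|\ge C\rho$. With high probability, the Bolasso succeeds when $\log m\ge C\alpha^2n\mu^2/\sigma^2$ and fails when $\log(mn)\le c\,\alpha^2n\mu^2/\sigma^2$. So the condition on $\log m$ in Proposition~\ref{prop:high}(a) cannot be improved beyond its constant, over the whole range of $\kappa$. The need for so many replications may help explain the negative experiments in \cite{bach09}.

\section{Conclusion}

For a fixed number of variables, the error of the Bolasso is governed by the number of replications and by the constant $\theta$, and there is no floor at $n^{-1/2}$. For Gaussian designs, the algorithm remains consistent when $p\gg n$. The price of violating the irrepresentable condition is then paid in the number of replications and in the required signal strength.

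Our high-dimensional proof uses Gaussianity in an essential way, and it needs $\mu$ of order at least $\sigma\sqrt{\log(np)/n}$. We do not know whether these restrictions, or the factors $\log n$ in the sample size, can be removed. The bootstrap of residuals is not covered.

\appendix

\section{Proofs for a Fixed Number of Variables}
\label{app:fixed}

Dividing $Y$, $\w$ and $\mu_0$ by $\sigma$, we may assume $\sigma=1$. Put $U=1+\|X\|^2+\varepsilon^2$. By ({\bf A1}), $\E e^{\omega U}<\infty$ for some $\omega>0$. We write $P_n$ for the sample mean, $P_n^*$ for the mean over one bootstrap sample, and $\P^*$ for probability given the data. Let $Q^*=P_n^*XX^\top$ and $q^*=P_n^*X\varepsilon$, and let $\hat w^*$ be the bootstrap Lasso. The constants $c$ in the statements are taken so small that $e^{cn}\ge2$ forces $n$ to be large.

\subsection{Optimality Conditions}

A vector $\w+v$ solves the bootstrap Lasso if and only if $q^*-Q^*v=\mu\hat s$ for a subgradient $\hat s$ of the $\ell_1$-norm at $\w+v$. Let $\mathcal S=\{s\in[-1,1]^p:s_\J=\s_\J\}$.

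\begin{lemma}\label{lem:kkt}
There is $t_0>0$ with the following property. If $\|Q^*-\Q\|$, $\|q^*\|$ and $\mu$ are at most $t\le t_0$, then $\sign(\hat w^*_\J)=\s_\J$, and for some $\hat s\in\mathcal S$,
\[
\hat w^*-\w=\Om(q^*-\mu\hat s)+O(t^2).
\]
\end{lemma}

\begin{proof}
For small $t_0$, $Q^*$ is invertible with inverse $\Om+O(t)$. So $\hat w^*-\w=(Q^*)^{-1}(q^*-\mu\hat s)$ is $O(t)$, which preserves the signs on $\J$ and gives the expansion.
\end{proof}

\subsection{Concentration Inequalities}

We use two standard results.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{blm}. Let $V_i$ be independent, with $\sum_i\E|V_i|^k\le\frac12k!\,vb^{k-2}$ for all integers $k\ge2$. Then $|\sum_i(V_i-\E V_i)|\le\sqrt{2vx}+bx$ with probability at least $1-2e^{-x}$.
\item \emph{The Berry--Esseen inequality} \cite{bentkus}. Let $V_i\in\rb^p$ be i.i.d.\ and centered, with invertible covariance $\Sigma$. On convex sets, the law of $n^{-1/2}\sum_iV_i$ differs from $\mathcal N(0,\Sigma)$ by at most $400p^{1/4}n^{-1/2}\E\|\Sigma^{-1/2}V_1\|^3$.
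\end{itemize}

Set
\[
R=\sqrt{2\log m},\qquad\eta=R/\sqrt n,\qquad\Err=\sqrt R+n\eta^3=\sqrt R+R^2\eta .
\]
Thus $\Err$ has the same order as $\Delta(m,n)$, and $\mu\le C\eta$. Until the last step of Section~\ref{sec:prooffp} we assume $R\ge R_0$ and $\eta\le\eta_0$, with $R_0$ large and $\eta_0$ small.

The vector $\xi=\Q^{-1/2}X\varepsilon$ is centered, with identity covariance. We truncate the sample by setting
\[
\I=\{i:U_i\le1/\eta\},\qquad P_\I f=\frac1n\sum_{i\in\I}f(x_i,\varepsilon_i),\qquad Z=\sqrt n\,P_\I\xi .
\]

\begin{lemma}\label{lem:data}
For $0\le x\le2R$,
\begin{equation}\label{eq:tail}
\P(\|Z\|\ge x)\le\exp(-x^2/2+C\Err).
\end{equation}
Moreover, there is an event $\mathcal G$ with $\P(\mathcal G^c)\le e^{-R^2+C\Err}$ on which
\[
\|Z\|\le2R,\quad n-|\I|\le Cn\eta^3,\quad P_\I U^3\le C,\quad|P_\I f-\E f|\le C\eta,
\]
the last bound holding for all monomials $f$ of degree at most four in $(X,\varepsilon)$.
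\end{lemma}

\begin{proof}
Let $\chi=1_{U\le1/\eta}$. We have $\|\E\xi\chi\|\le C\E U(1-\chi)\le C\eta^2$. So for a unit vector $u$ and $0\le\lambda\le2\eta$, Taylor's formula gives
\[
\E e^{\lambda u^\top\xi\chi}\le1+\lambda^2/2+C\eta^3.
\]
With $\lambda=x/\sqrt n$, this yields $\P(u^\top Z\ge x)\le\exp(-x^2/2+Cn\eta^3)$. A $1/R$-net of the sphere with at most $(3R)^p$ points contains a vector $u$ with $u^\top Z\ge(1-\frac1{2R^2})\|Z\|$. A union bound proves (\ref{eq:tail}), which also controls the event $\|Z\|>2R$.

Next,
\[
\E e^{\omega(1-\chi)/(2\eta)}\le1+Ce^{-\omega/(2\eta)}\le e^{C\eta^2}.
\]
Hence $\P(n-|\I|\ge y)\le\exp(CR^2-\omega y/(2\eta))$. This is at most $e^{-R^2}$ when $y$ is a large multiple of $\eta R^2=n\eta^3$.

Finally $|f|\le U^2$ and $\E U^k\le C^kk!$, so for $k\ge2$,
\[
\E(U^3\chi)^k\le\eta^{-2(k-2)}\E U^{k+4},\qquad\E|f\chi|^k\le\eta^{-(k-2)}\E U^{k+2}.
\]
Bernstein's inequality with $x=R^2=n\eta^2$ bounds the deviations of the two sample means by $C$ and $C\eta$ respectively. The truncation bias of $f$ is at most $\eta\E U^3$.
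\end{proof}

\subsection{Proof of Proposition~\ref{prop:fp}}
\label{sec:prooffp}

Fix $j\notin\J$. Let $\pi=\P^*(\hat w^*_j=0)$, so that $\P(j\in\hat J)=\E(1-\pi)^m$. Consider the unit vector $u=\Om_{jj}^{-1/2}\Q^{-1/2}e_j$ and the numbers
\[
h_\pm=\max_{s\in\mathcal S}\ \pm\mu_0u^\top\Q^{-1/2}s,\qquad h=\min(h_+,h_-).
\]
Both maxima are attained at vectors in $\{-1,1\}^p$, and (\ref{eq:theta}) gives $h=-\mu_0\theta_j$. We must prove that
\begin{equation}\label{eq:goal}
\log\E(1-\pi)^m=-R^2/2-hR+O(\Err).
\end{equation}

Call $(v,s)$ an \emph{anchor} if $s\in\mathcal S\cap\{-1,1\}^p$, $v_j=0$, $s_kv_k\ge n^{-1/2}$ for all $k\notin\J\cup\{j\}$, and the vector
\[
z=\sqrt n\,\Q^{1/2}v+\mu_0\Q^{-1/2}s
\]
satisfies $\|z\|\le3R$. For an anchor, $\|v\|\le C\eta$ and $u^\top z=\mu_0u^\top\Q^{-1/2}s$.

\begin{lemma}\label{lem:tilt}
On $\mathcal G$, every anchor satisfies $\pi\ge\exp(-\frac12\|Z-z\|^2-C\Err)$.
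\end{lemma}

\begin{proof}
We work with fixed data in $\mathcal G$.

\emph{Step 1: change of measure.} Let
\[
\psi=\Q^{-1/2}\big(X(\varepsilon-X^\top v)-\mu s\big)=\xi+O(\eta U).
\]
By Lemma~\ref{lem:data},
\[
P_\I\psi=(Z-z)/\sqrt n+O(\eta^2),\qquad P_\I\psi\psi^\top=\Id+O(\eta).
\]
For $\|\lambda\|\le25\eta$, put $\Lambda(\lambda)=\log P_\I e^{\lambda^\top\psi}$. Let $\nu_\lambda$ be the probability on $\I$ with density $e^{\lambda^\top\psi-\Lambda(\lambda)}$ with respect to $P_\I$. On $\I$ we have $|\lambda^\top\psi|\le C\eta U\le C$, so this density is bounded and equals $1+O(\eta U)$. Since $P_\I U^3\le C$, it follows that
\[
\nu_\lambda U^3\le C,\qquad\nu_\lambda XX^\top=\Q+O(\eta),\qquad\nabla^2\Lambda(\lambda)=\Id+O(\eta).
\]
Also $\Lambda(0)=O(\eta^3)$ and $\|\nabla\Lambda(0)\|=\|Z-z\|/\sqrt n+O(\eta^2)\le6\eta$. Therefore $\Lambda>\Lambda(0)$ on the sphere of radius $25\eta$, and $\Lambda$ has an interior minimizer $\lambda$. For $\nu=\nu_\lambda$ we have $\nu\psi=0$. Strong convexity gives
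\[
n\Lambda(\lambda)\ge n\Lambda(0)-\frac{n\|\nabla\Lambda(0)\|^2}{2(1-C\eta)}\ge-\tfrac12\|Z-z\|^2-Cn\eta^3 .
\]
Let $S=\sqrt n\,P_n^*\psi$. For every event $A$ concerning the $n$ bootstrap draws,
\begin{equation}\label{eq:lr}
\P^*(A)\ge e^{n\Lambda(\lambda)}\,\E_{\nu^{\otimes n}}\big[e^{-\sqrt n\lambda^\top S}1_A\big].
\end{equation}

\emph{Step 2: a likely event under the new measure.} Let $\delta=R^{-1/2}+C_1\eta$, where $\|\nu XX^\top-\Q\|\le C_1\eta$. Let $c_1$ be a small constant, fixed in Step 3. By the choice of $R_0$ and $\eta_0$ we may assume $\delta\le c_1/4$. Define $A$ by the conditions $\|Q^*-\Q\|\le\delta$ and
\[
\|S\|\le c_1,\qquad-2\delta\le s_ju^\top S\le-\delta,\qquad\lambda^\top(\Id-uu^\top)S\le0 .
\]
The displayed conditions define a convex subset of the unit ball with volume at least $c\delta$. By the Berry--Esseen inequality, they hold under $\nu^{\otimes n}$ with probability at least $c\delta-C/\sqrt n$. By Chebyshev's inequality, the condition on $Q^*$ fails with probability at most $CR/n\le C/\sqrt n$. Since $\delta\ge R^{-1/2}\ge n^{-1/4}$, we get $\nu^{\otimes n}(A)\ge cR^{-1/2}$.

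On $A$ we have $\sqrt n\lambda^\top S\le50R\delta\le C\Err$. So (\ref{eq:lr}) gives
\[
\P^*(A)\ge\exp(-\tfrac12\|Z-z\|^2-C\Err).
\]

\emph{Step 3: variable $j$ is dropped on $A$.} By definition of $\psi$, we have $q^*-Q^*v=\mu s+g$ with $g=\Q^{1/2}S/\sqrt n$. Put
\[
\tau=\frac{((Q^*)^{-1}g)_j}{((Q^*)^{-1})_{jj}},\qquad d=(Q^*)^{-1}(g-\tau e_j).
\]
Then $d_j=0$ and $q^*-Q^*(v+d)=\mu s+\tau e_j$. On $A$,
\[
\|d\|\le Cc_1/\sqrt n,\qquad\sqrt n\,\tau=\Om_{jj}^{-1/2}u^\top S+O(c_1\delta).
\]
Choose $c_1$ so small that $\|d\|<n^{-1/2}$ and $-C\delta\le\sqrt n\,s_j\tau<0$. As $\delta$ is small, $|\mu s_j+\tau|<\mu$.

The vector $\w+v+d$ has $j$-th coordinate zero. Its other coordinates have signs $s_k$: for $k\notin\J$ because $s_kv_k\ge n^{-1/2}$, and for $k\in\J$ because $\|v+d\|\le C\eta$. So it satisfies the optimality conditions. It is the only solution, since $Q^*$ is positive definite.
\end{proof}

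\paragraph{Upper bound in (\ref{eq:goal}).}
We have
\[
\E(1-\pi)^m\le e^{-R^2}+\P(\mathcal G^c)+\P(\mathcal G\cap\{m\pi<R^2\}).
\]
The first two terms are small enough. On the last event, Lemma~\ref{lem:tilt} shows that every anchor satisfies
\begin{equation}\label{eq:far}
\|Z-z\|^2\ge R^2-C\Err .
\end{equation}
Write $Z=tu+Z_\perp$ with $u^\top Z_\perp=0$. We apply (\ref{eq:far}) to two anchors.

For the first, let $v^0=n^{-1/2}\Q^{-1/2}Z_\perp$, which has $v^0_j=0$. Choose $s\in\mathcal S\cap\{-1,1\}^p$ with $s_kv^0_k\ge0$ for $k\notin\J$, and put
\[
v=v^0+n^{-1/2}\sum_{k\notin\J\cup\{j\}}s_ke_k.
\]
Then $z=Z_\perp+O(1)$, so $(v,s)$ is an anchor. Since $|t|\le2R$, (\ref{eq:far}) gives
\begin{equation}\label{eq:t}
t^2\ge R^2-C(R+\Err).
\end{equation}

For the second, let $s\in\{-1,1\}^p$ attain $h_+$ if $t\ge0$ and $h_-$ otherwise. Put $v=n^{-1/2}\sum_{k\notin\J\cup\{j\}}s_ke_k$. Then $z=O(1)$ and $t\,u^\top z\ge h|t|$. Hence
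\begin{equation}\label{eq:second}
\|Z\|^2=\|Z-z\|^2+2Z^\top z-\|z\|^2\ge R^2+2h|t|-C\|Z_\perp\|-C\Err .
\end{equation}

We claim that $\|Z\|^2\ge R^2+2hR-C\Err$. For this we may assume $\|Z\|^2<R^2+2hR$. Then (\ref{eq:t}) shows that $\|Z_\perp\|^2$ and $|t^2-R^2|$ are $O(R+\Err)$. So $\|Z_\perp\|$ and $\big||t|-R\big|$ are $O(\Err)$, and the claim follows from (\ref{eq:second}). The tail bound (\ref{eq:tail}) now gives the upper bound.

\paragraph{Lower bound in (\ref{eq:goal}).}
Choose the sign $\iota\in\{-1,1\}$ with $h_\iota=h$. The variable $\zeta=\iota u^\top\xi$ has mean zero and variance one. Let $x=R+h+MR\eta$, where $M$ is a constant fixed below. Given $M$, we take $R_0$ and $\eta_0$ such that $0\le x\le2R$. Let $\mathcal G'$ be the event on which
\[
P_ne^{\omega U/4}\le C,\qquad|P_nf-\E f|\le C\eta,\qquad x\le\sqrt n\,P_n\zeta\le x+R^{-1/2},
\]
where $f$ ranges over the monomials of degree at most four.

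To bound $\P(\mathcal G')$, let $\phi(\lambda)=\log\E e^{\lambda\zeta}$ and solve $\phi'(\lambda)=x/\sqrt n$. Then $\lambda=x/\sqrt n+O(\eta^2)$ and $\phi(\lambda)=\lambda^2/2+O(\eta^3)$. Give each observation the tilted law with density $e^{\lambda\zeta-\phi(\lambda)}$. This changes the means of the monomials by $O(\eta)$ and keeps $\E e^{\omega U/2}$ bounded.

Under the tilted law, the first two conditions of $\mathcal G'$ fail with probability at most $C/(n\eta^2)=C/R^2$, by Chebyshev's inequality. The constants in these two conditions do not depend on $M$. The third condition holds with probability at least $cR^{-1/2}-C/\sqrt n$, by the Berry--Esseen inequality. So $\mathcal G'$ has tilted probability at least $cR^{-1/2}$. Undoing the tilt,
\[
\P(\mathcal G')\ge cR^{-1/2}e^{n\phi(\lambda)-\lambda\sqrt n(x+R^{-1/2})}\ge e^{-x^2/2-C\Err}\ge e^{-R^2/2-hR-C\Err}.
\]

Now fix data in $\mathcal G'$. Let $f$ be $-\zeta$, or plus or minus a monomial of degree two, and let $V_f$ be its sample variance. The bound on $P_ne^{\omega U/4}$ gives
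\[
\log P_ne^{\eta(f-P_nf)}\le\eta^2V_f/2+C\eta^3.
\]
Therefore
\[
\P^*(P_n^*f-P_nf\ge y)\le\exp(-n\eta y+R^2V_f/2+CR^2\eta).
\]
Apply this to the monomials with $y=C'\eta$. Apply it to $-\zeta$, for which $V_f=1+O(\eta)$, with $y=\eta+C'\eta^2$. For large $C'$, with $\P^*$-probability at least $1-2/m$,
\[
\|Q^*-\Q\|+\|q^*\|\le C\eta,\qquad\sqrt n\,P_n^*\zeta\ge x-R-C'R\eta .
\]
In that case Lemma~\ref{lem:kkt} gives
\[
\iota\sqrt n\,\Om_{jj}^{-1/2}\,\hat w^*_j\ \ge\ \sqrt n\,P_n^*\zeta-h-CR\eta\ \ge\ (M-C'')R\eta,
\]
where $C''$ does not depend on $M$. Take $M>C''$. Then $\pi\le2/m$ on $\mathcal G'$, so $\E(1-\pi)^m\ge c\,\P(\mathcal G')$. This proves (\ref{eq:goal}).

\paragraph{Bounded $m$.}
It remains to treat $R<R_0$. Here the upper bound follows by enlarging $C$. The lower bound follows from the case already proved, because $\P(j\in\hat J)$ is nonincreasing in $m$. \qed

\subsection{Proof of Proposition~\ref{prop:fn}}

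\paragraph{Upper bounds.}
Each entry of $Q^*$ and $q^*$ has the form $P_n^*f$ with $|f|\le U$. By Lemma~\ref{lem:kkt}, there is $\alpha>0$ such that a replication keeps all of $\J$ whenever $|P_n^*f-\E f|\le\alpha$ for each of these $f$. For bounded data, we apply Hoeffding's inequality to the sample and then to each replication. This gives the bound $Cme^{-cn}$, as in \cite{bolasso}.

In general, choose a constant $\tau$ such that $V=U1_{U>\tau}$ satisfies $\E Ve^{\omega U/2}\le\alpha/8$. The argument above handles $f1_{U\le\tau}$ with tolerance $\alpha/4$. So it suffices to show that $P_n^*V\le\alpha/2$ in all replications. Put
\[
D=\log m+\sqrt{n\log n},\qquad\lambda=\frac{4D}{\alpha n},\qquad T=\frac{\log n}{8\lambda}.
\]
For small $c$ we have $\lambda\le\omega/16$, so $\omega T\ge2\log n$ and $\P(\max_iU_i>T)\le Ce^{-\omega T/2}$. The variable $V'=Ve^{\lambda U}1_{U\le T}$ has mean at most $\alpha/8$ and satisfies $V'\le n^{1/8}U$. By Bernstein's inequality, $\P(P_nV'>\alpha/4)\le2e^{-cn^{3/4}}$.

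Outside these two events, $P_ne^{\lambda V}\le1+\lambda P_nV'\le e^{\lambda\alpha/4}$. Hence
\[
m\,\P^*(P_n^*V>\alpha/2)\le me^{-n\lambda\alpha/4}=e^{-\sqrt{n\log n}}.
\]
Since $T\le C\sqrt{n\log n}$, all the error terms are at most $Ce^{-cT}$. This is the stated bound.

\paragraph{Lower bound for Gaussian data.}
Fix $j\in\J$. We show that the first replication can lose $j$ by repeating one outlier many times. Let $k=\lceil\sqrt{n/\log n}\rceil$. Then
\[
\P(W_1=k)\ge k^{-k}/e\ge e^{-C\sqrt{n\log n}}.
\]
Condition on $W_1=k$. The quantities
\[
Q'=\frac1n\sum_{i\ge2}W_ix_ix_i^\top,\qquad b'=\frac1n\sum_{i\ge2}W_ix_iy_i
\]
are independent of $(x_1,y_1)$, and they converge in probability to $\Q$ and $\E XY$. So with probability at least $1/2$ they are bounded and $Q'\succeq\Q/2$. Fix such values, and put $(\tilde x,\tilde y)=\sqrt{k/n}\,(x_1,y_1)$. Up to a constant, the Lasso objective is
\[
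\tfrac12w^\top Q'w-b'^\top w+\tfrac12(\tilde y-\tilde x^\top w)^2+\mu\|w\|_1 .
\]
Let $\tilde w$ be its minimizer subject to $w_j=0$. The Lasso drops $j$ if $|H(\tilde x,\tilde y)|<\mu$, where
\[
H(\tilde x,\tilde y)=b'_j-(Q'\tilde w)_j+\tilde x_j(\tilde y-\tilde x^\top\tilde w).
\]
By strong convexity, $\tilde w$ and $H$ are bounded and Lipschitz on bounded sets, uniformly in $n$. At $\tilde x=e_j$, the vector $\tilde w$ does not depend on $\tilde y$, so $H(e_j,\tilde y_0)=0$ for some bounded $\tilde y_0$. Thus $|H|<\mu$ on a ball of radius $c\mu$ around $(e_j,\tilde y_0)$. The Gaussian density of $(\tilde x,\tilde y)$ on this ball is at least $e^{-Cn/k}$. So the ball has probability at least $(c\mu)^{p+1}e^{-Cn/k}\ge e^{-C\sqrt{n\log n}}$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

In the stated ranges of $m$, with $c$ small, Proposition~\ref{prop:fn} gives $\P(\J\not\subset\hat J)\le Cm^{-2}$. Also
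\[
\max_{j\notin\J}\P(j\in\hat J)\le\P(\hat J\ne\J)\le\sum_{j\notin\J}\P(j\in\hat J)+\P(\J\not\subset\hat J).
\]
So (\ref{eq:main}) follows from Proposition~\ref{prop:fp}. For (a) and (b), take the largest allowed $m$. If $c$ is small and $n$ is large, then $\log\P(\hat J\ne\J)\le-\frac12\log m$. Part (c) is the last claim of Proposition~\ref{prop:fn}. \qed

\section{Proofs in High Dimensions}
\label{app:high}

Constants now depend only on $K$, and notation introduced in Appendix~\ref{app:fixed} is no longer in force. We may assume that $n$ is large. Condition (\ref{eq:hyp}) implies that $L(\log n)^2/n$, $\log(np)\log n/n$ and $r/n$ are as small as we wish.

\subsection{Concentration Inequalities}

Besides the inequalities of Bernstein and Hoeffding, we use the following facts.
\begin{itemize}
\item \emph{Gaussian concentration} \cite{blm}. An $\alpha$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $x$ with probability at most $e^{-x^2/(2\alpha^2)}$.
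\item \emph{Sudakov's inequality} \cite{blm}. If $(G_1,\dots,G_N)$ is centered Gaussian and $\E(G_k-G_l)^2\ge\delta^2$ for $k\neq l$, then $\E\max_kG_k\ge c\delta\sqrt{\log N}$.
\item \emph{Restricted eigenvalues} \cite{rwy}. Let $A$ have $N$ independent $\mathcal N(0,\Q)$ rows. With probability at least $1-Ce^{-cN}$, for all $v$,
\[
\frac{\|Av\|}{\sqrt N}\ge\frac14\|\Q^{1/2}v\|-9\max_j\Q_{jj}^{1/2}\sqrt{\frac{\log p}N}\,\|v\|_1 .
\]
\item \emph{Poisson comparison.} The vector $W$ has the law of $n$ independent Poisson variables of mean one, conditioned to have sum $n$. That event has probability at least $1/(e\sqrt n)$. So a probability computed with Poisson weights increases by a factor at most $e\sqrt n$ when we return to $W$.
\end{itemize}

The next lemma is what eliminates the irrelevant variables.

\begin{lemma}\label{lem:hit}
Let $(G_1,\dots,G_N)$ be centered Gaussian, with variances at most $\alpha^2\le\mu^2/16$. Suppose that $\E(G_k-G_l)^2\ge\delta^2>0$ for $k\ne l$. Let $b_k$ be real numbers with $|b_k|\le M\mu$, where $M\ge1$. There is a universal constant $C$ such that, if $\log N\ge CM^2\mu^2/\delta^2$, then
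\[
\P\big(\min_k|G_k+b_k|\ge\mu\big)\le2e^{-\mu^2/(8\alpha^2)}.
\]
\end{lemma}

\begin{proof}
By the pigeonhole principle, some $\beta\in[-M\mu,M\mu]$ is within $\mu/4$ of $N'\ge N/(5M)$ of the $b_k$. Relabel these as the first $N'$. Changing all signs if necessary, assume $\beta\le0$.

Let $E_l=\E\max_{k\le l}G_k$. Then $E_1=0$, and
\[
0\le E_{l+1}-E_l\le\E(G_{l+1}-G_1)_+\le\alpha\le\mu/4 .
\]
Since $\delta\le2\alpha\le\mu/2$, we have $\log N'\ge\frac C2M^2\mu^2/\delta^2$. Sudakov's inequality then gives $E_{N'}\ge M\mu\ge-\beta$. So $|E_l+\beta|\le\mu/4$ for some $l\le N'$.

By Gaussian concentration, $|\max_{k\le l}G_k-E_l|<\mu/2$ except with probability $2e^{-\mu^2/(8\alpha^2)}$. On this event, the index attaining the maximum satisfies $|G_k+b_k|<\mu$.
\end{proof}

For one replication $W$, write
\[
\langle a,b\rangle_W=\frac1n\sum_iW_ia_ib_i,\qquad B=\{i:W_i>\log n\},\qquad \e=\Y-\X\w,
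\]
and let $\|\cdot\|_W$ be the associated seminorm. Call the replication \emph{regular} if:
\begin{itemize}
\item[(R1)] at least $n/4$ indices satisfy $W_i\ge1$ and $|\varepsilon_i|\ge\sigma/2$;
\item[(R2)] $\sum_{i\notin B}W_i^2\varepsilon_i^2\le3n\sigma^2$;
\item[(R3)] $\|v\|\le C(\|\X v\|_W+\sqrt{\log p/n}\,\|v\|_1)$ for all $v$;
\item[(R4)] $\sum_{i\in B}W_i\le2L$.
\end{itemize}

Each condition fails with probability at most $C/(mn)$, as we now check. With Poisson weights, an index satisfies (R1) with probability above $1/3$, and Hoeffding's inequality applies. For (R2), the Poisson summands $W_i^2\varepsilon_i^21_{i\notin B}/\sigma^2$ have mean at most $2$ and $k$-th moment at most $C2^kk!(\log n)^{2(k-2)}$. Bernstein's inequality bounds the failure probability by $2e^{-cn/(\log n)^2}$. For (R3), condition on $W$ and apply the restricted eigenvalue bound to the rows with $W_i\ge1$, of which there are at least $n/4$ under (R1). For (R4), Poisson weights satisfy
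\[
\E\exp(W_i1_{i\in B})\le1+n^{-1}\E e^{2W_i}\le1+C/n,
\]
so (R4) fails for $W$ with probability at most $C\sqrt ne^{-2L}$.

Next let $g=\frac1n\sum_{i\notin B}W_i\varepsilon_ix_i$, and let $d$ be the Euclidean distance from $g$ to the cube $[-\mu/2,\mu/2]^p$. Given $(W,\e)$ satisfying (R2), the vector $g$ is centered Gaussian with covariance at most $(3K\sigma^2/n)\Id$. A union bound and Gaussian concentration around the median give, conditionally,
\begin{equation}\label{eq:d}
\P(d>0)\le1/n,\qquad\P\big(d>C\sigma\sqrt{L/n}\big)\le1/(mn).
\end{equation}

\subsection{Optimality Conditions}

Call $v$ \emph{admissible} if the objective (\ref{eq:lasso}) is no larger at $\w+v$ than at $\w$. The next lemma adapts the usual Lasso argument \cite{brt} to bootstrap weights. As in \cite{blt}, the confidence level is not tied to $\mu$.

\begin{lemma}\label{lem:err}
Consider a regular replication, and put $\rho_W^2=r\mu^2+d^2+\|\e1_B\|_W^2$. Suppose that $\rho_W^2\le c_1\sigma^2/\log n$, where $c_1$ is a small constant. Let $v$ be admissible, and put $a_i=W_i(\varepsilon_i-x_i^\top v)/n$. Then
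\[
\|v\|+\|\X v\|_W\le C\rho_W,\qquad\|a_{B^c}\|^2\le7\sigma^2/n,\qquad\e^\top a\ge\sigma^2/32 .
\]
Moreover, at least $n/8$ entries of $a$ satisfy $|a_i|\ge\sigma/(4n)$.
\end{lemma}

\begin{proof}
Admissibility gives
\[
\tfrac12\|\X v\|_W^2\le\langle\e,\X v\rangle_W+\mu(2\sqrt r\|v\|-\|v\|_1).
\]
Splitting the inner product over $B^c$ and $B$,
\[
\langle\e,\X v\rangle_W\le\tfrac\mu2\|v\|_1+d\|v\|+\|\e1_B\|_W^2+\tfrac14\|\X v\|_W^2 .
\]
So $D=\|\X v\|_W^2+\mu\|v\|_1$ satisfies $D\le C(\rho_W\|v\|+\rho_W^2)$. By (R3) and (\ref{eq:hyp}), $\|v\|\le C(\sqrt D+D/\sigma)$. Since $\rho_W/\sigma$ is small, we get $D\le C\rho_W^2$ and then $\|v\|\le C\rho_W$.

By (R2),
\[
n\|a_{B^c}\|^2\le6\sigma^2+2\log n\,\|\X v\|_W^2\le7\sigma^2.
\]
By (R1), $\|\e\|_W\ge\sigma/4$, and so $\e^\top a\ge\|\e\|_W(\|\e\|_W-\|\X v\|_W)\ge\sigma^2/32$. Finally, at most $16n\|\X v\|_W^2/\sigma^2\le n/8$ of the indices in (R1) have $|x_i^\top v|>\sigma/4$. The others satisfy $|a_i|\ge\sigma/(4n)$.
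\end{proof}

For a variable $j$, decompose its column as
\[
\X_j=f^j+z^j,\qquad z^j=\X\Om e_j/\Om_{jj},\qquad f^j=\X_{-j}\gamma^j,
\]
where $\gamma^j=-\Om_{-j,j}/\Om_{jj}$ and $\|\gamma^j\|_1=\kappa_j-1$. The entries of $z^j$ are i.i.d.\ $\mathcal N(0,1/\Om_{jj})$ and are independent of $(\X_{-j},\e)$. The entries of $f^j$ have variance at most $K$.

Let $\tilde w^{j,k}$ minimize (\ref{eq:lasso}) subject to $w_j=0$, and define its weighted residual by
\[
a^{j,k}_i=W_i^k(y_i-x_i^\top\tilde w^{j,k})/n .
\]
The weighted residual is the same for all minimizers of a given problem, by strict convexity of the square loss. So $a^{j,k}$ is a function of $(\X_{-j},\Y,W^k)$. The optimality conditions give $\|\X_{-j}^\top a^{j,k}\|_\infty\le\mu$.

If also $|\X_j^\top a^{j,k}|<\mu$, then $\tilde w^{j,k}$ solves the unrestricted problem, and every solution has $\hat w^k_j=0$. Conversely, if $\hat w_j^k=0$, then $a^{j,k}$ is the weighted residual of $\hat w^k$.

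\subsection{Proof of Proposition~\ref{prop:high}(a)}

\paragraph{Typical replications.}
Call a replication \emph{typical} if it is regular, $B=\emptyset$, $d=0$, and for all $j$,
\[
\|f^j\|_W^2\le2K,\qquad|\langle f^j,\e\rangle_W|\le\mu .
\]
We have $\P(B\ne\emptyset)\le n/\lceil\log n\rceil!\le C/n$. Given $W$ with $B=\emptyset$, the first displayed bound fails for a given $j$ with probability at most $2e^{-cn/\log n}$, by Bernstein's inequality. Given $(W,\e)$ satisfying also (R2), the second fails with probability at most $2e^{-cn\mu^2/\sigma^2}$. Both probabilities are at most $2/(np)$.

With (\ref{eq:d}), this shows that a replication is typical with probability at least $1-C/n$. By Markov's inequality, at least $m/2$ replications are typical with probability at least $1-C/n$.

Let $j\notin\J$ and let replication $k$ be typical. Then $v=\tilde w^{j,k}-\w$ is admissible because $\w_j=0$, and Lemma~\ref{lem:err} applies with $\rho_W=\sqrt r\mu$. The number $b^{j,k}=(f^j)^\top a^{j,k}$ satisfies both $|b^{j,k}|\le\kappa_j\mu$ and
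\[
|b^{j,k}|\le|\langle f^j,\e\rangle_W|+\|f^j\|_W\|\X v\|_W\le C\sqrt r\mu .
\]
Therefore
\begin{equation}\label{eq:good}
\|a^{j,k}\|^2\le7\sigma^2/n,\qquad|b^{j,k}|\le C\kappa\mu .
\end{equation}

\paragraph{Separation.}
For $l\ne k$, the vector $W^l$ is independent of $a^{j,k}$. Suppose that $a^{j,k}$ has at least $n/8$ entries of size at least $\sigma/(4n)$. By the Poisson comparison and Hoeffding's inequality, at least $n/32$ of these indices have $W_i^l=0$, except with probability $C\sqrt ne^{-cn}$. At these indices $a_i^{j,l}=0$, so
\begin{equation}\label{eq:sep}
\|a^{j,k}-a^{j,l}\|\ge c\sigma/\sqrt n .
\end{equation}
A union bound over $j,k,l$ costs a factor $pm^2$, and $pm^2\sqrt ne^{-cn}\le C/n$.

\paragraph{Conditioning.}
For $j\notin\J$, let $\mathcal H_j$ be the event that some set of at least $m/2$ replications satisfies (\ref{eq:good}), and satisfies (\ref{eq:sep}) pairwise. We have shown that $\P(\bigcap_{j\notin\J}\mathcal H_j)\ge1-C/n$.

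Since $\Y=\X_{-j}\w_{-j}+\e$, the event $\mathcal H_j$ is determined by $(\X_{-j},\e,W^1,\dots,W^m)$. Condition on these variables. The scores are
\[
\X_j^\top a^{j,k}=b^{j,k}+(z^j)^\top a^{j,k},
\]
and only $z^j$ remains random. On $\mathcal H_j$, Lemma~\ref{lem:hit} applies with $\alpha^2=7K\sigma^2/n$, $\delta=c\sigma/\sqrt n$ and $M=C\kappa$, by the assumption on $m$. So some score lies in $(-\mu,\mu)$, except with probability $2e^{-n\mu^2/(56K\sigma^2)}\le2/(np)$. Thus $\P(\mathcal H_j\cap\{j\in\hat J\})\le2/(np)$, and we sum over $j\notin\J$. \qed

\subsection{Proof of Proposition~\ref{prop:high}(b) and (c)}

With probability at least $1-C/n$, all $m$ replications are regular, all satisfy $d\le C\sigma\sqrt{L/n}$, and $\|\e\|_\infty\le2\sigma\sqrt{\log n}$. By (R4), we then have $\rho_W\le C\rho$ in every replication. So Lemma~\ref{lem:err} applies to every $v=\hat w^k-\w$.

Let $j_0\notin\J$ attain $\theta$, and consider the indices $j\in\J\cup\{j_0\}$, of which there are at most $n$. Put
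\[
\beta_j=\frac{\w_j}{\Om_{jj}\sigma^2+\w_j^2},\qquad\tilde z^j=z^j-\beta_j(\e+\w_jz^j).
\]
The vector $\tilde z^j$ is the residual of the Gaussian regression of $z^j$ on $\e+\w_jz^j$. Its entries are i.i.d.\ with variance at most $K$. It is independent of $(\X_{-j},\e+\w_jz^j)$. These two objects determine $\Y$, so $\tilde z^j$ is independent of all the pairs $(W^k,a^{j,k})$.

Gaussian tail bounds now show that, with probability at least $1-C/n$, for all these $j$ and all $k$,
\[
\Big|\sum_{i\notin B}\tilde z^j_ia_i^{j,k}\Big|\le C\sqrt L\,\|a^{j,k}_{B^c}\|,\qquad\|\tilde z^j\|_\infty\le C\sqrt{\log n}.
\]
Here $B$ is the set attached to $W^k$. We work on the intersection of the two events above.

Suppose that $\hat w^k_j=0$ for one of these $j$ and some $k$. Write $v=\hat w^k-\w$ and $a=a^{j,k}$, which is then the weighted residual of $\hat w^k$. By the Cauchy--Schwarz inequality and (R4),
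\[
\|a_B\|_1\le\sqrt{2L/n}\,\big(\|\e1_B\|_W+\|\X v\|_W\big)\le C\rho\sqrt{L/n}.
\]
Lemma~\ref{lem:err} and the bound $\rho\sqrt{\log n}\le\sigma$ give
\begin{equation}\label{eq:noise}
|(\tilde z^j)^\top a|\le C\sigma\sqrt{L/n}.
\end{equation}
Also $\X^\top a=\mu\hat s$ for a subgradient $\hat s$ of the $\ell_1$-norm at $\hat w^k$, and hence
\begin{equation}\label{eq:dual}
(z^j)^\top a=\mu(\Om\hat s)_j/\Om_{jj}.
\end{equation}

\paragraph{Part (b).}
Let $j\in\J$. First, $|\w_j|=|v_j|\le C\rho\le\sigma$. This implies $|\beta_j|\ge c|\w_j|/\sigma^2$. Second,
\[
\beta_j\e=(1-\beta_j\w_j)z^j-\tilde z^j,\qquad0<1-\beta_j\w_j\le1 .
\]
Take the inner product with $a$, and use (\ref{eq:noise}), (\ref{eq:dual}) and $\e^\top a\ge\sigma^2/32$. This gives $|\w_j|\le C(\kappa_j\mu+\sigma\sqrt{L/n})$. So a variable of $\J$ can be dropped only if $|\w_j|$ is below both thresholds, which proves (b).

\paragraph{Part (c).}
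Let $j=j_0$, so that $\beta_j=0$ and $\tilde z^j=z^j$. Since $\|v\|\le C\rho$, the assumption on the signal gives $\hat s_\J=\s_\J$. By (\ref{eq:theta}), (\ref{eq:dual}) and (\ref{eq:noise}),
\[
\mu\theta\,\Om_{jj}^{-1/2}\le|(z^j)^\top a|\le C\sigma\sqrt{L/n}.
\]
This is impossible when $L\le c\,\theta^2n\mu^2/\sigma^2$ with $c$ small. So no replication drops $j_0$, and $j_0\in\hat J$. \qed

\end{document}
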